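# Exact rates for the derivatives of the variance function in a heteroscedastic model with unknown mean and heavy-tailed errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to constants, the minimax $L^{\tilde p}$ risk ($1\le\tilde p\le\infty$) for the derivative $r^{(m)}$ of a bounded variance function on $[0,1]$. The variance lies in a ball of $B^{s+m}_{p,q}$, where $s>(1/p-1/\tilde p)_+$ and, outside the dense zone, $s+m>1/p$. The unknown mean is bounded and lies in a Besov ball of integrability at least two. The unknown design density is bounded above and below. The errors are i.i.d., independent of the design, and have a bounded moment of order $2\gamma>2$. If $\gamma<2$, we also assume that $\int r$ is bounded below.

The risk is the sum of the classical Gaussian rate, a term due to the mean, and $n^{-(1-1/\gamma)}$. All logarithmic factors are identified. Given the classes of the mean and the errors, one estimator attains this rate without knowing $s,p,q$, for $s$ in a fixed bounded range. The exception is a doubly critical case, where it loses at most a logarithmic factor and a nonadaptive variant is exact.

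**Keywords:** variance function; derivative estimation; minimax rate; heavy tails; Besov space

**Mathematics Subject Classification:** 62G08, 62G20, 62C20

## 1. Introduction

We observe independent pairs $(X_i,Y_i)$ from the model

$$Y_i=f(X_i)U_i+g(X_i),\qquad i=1,\dots,n.\tag{1.1}$$

The design points are i.i.d. on $[0,1]$. The errors are i.i.d. and independent of the design, with $\mathrm EU_i=0$ and $\mathrm EU_i^2=1$. The target is the derivative $r^{(m)}$, $m\ge0$, of the variance function $r=f^2$.

For an equispaced design, Wang et al. [1] found how a rough mean affects the estimation of $r$, and Cai and Wang [2] gave a wavelet estimator that is adaptive up to logarithms. For a random design, Shen et al. [3] obtained the minimax rate for $r$ under squared loss, with Hölder mean and variance and four moments. Constant variances are treated in [4–6]. Wavelet and needlet estimators over Besov classes appear in Chesneau et al. [7] and in Durastanti and Shevchenko [8]. The latter work on the sphere, with an unknown Besov mean, a uniform design and sub-Gaussian errors.

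Kou and Zhang [9] studied $r^{(m)}$ in (1.1). They assume a known mean, a uniform design, a moment of order $2\tilde p$, and that $r,\dots,r^{(m-1)}$ vanish at both endpoints. For $r^{(m)}\in B^s_{p,q}$ and finite $p,q,\tilde p$, with either $p>\tilde p$ or $s>1/p$, their main theorem states that a thresholding estimator satisfies

$$\big(\mathrm E\|\hat r-r^{(m)}\|_{\tilde p}^{\tilde p}\big)^{1/\tilde p}\lesssim(\ln n)^{1-1/\tilde p}\Big(\frac{\ln n}{n}\Big)^{d_0},\quad d_0=\min\Big\{\frac{s}{2s+2m+1},\frac{s-1/p+1/\tilde p}{2(s-1/p)+2m+1}\Big\}.\tag{1.2}$$

We replace (1.2) by the exact minimax rate in a larger model, described by A1–A5 below. The mean and the design are unknown, there is no boundary condition, $r$ may vanish, and the moment order is unrelated to the loss. A main finding is that heavy tails affect only one multiplicative constant: the shape of $r^{(m)}$ can be estimated as well as under Gaussian errors.

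Several ideas are borrowed. Differences of close pairs come from [3,4], and bounded scores for scale go back to Huber [10]. Our selection rule is of Goldenshluger–Lepski type [11], and we intersect confidence intervals as in [12,13]. The lower bound hides variance in a random mean and matches moments, following [3]. It uses windows whose squares sum to one, as does [5]. The two-point argument for heavy tails is standard in mean estimation [13]. For dense, sparse and critical zones and for adaptation in classical models, see [14–16].

We now fix the multiresolution notation. Let $t\ge1$ be an integer, and let $\mathcal I_j$ be the partition of $[0,1]$ into dyadic intervals of length $2^{-j}$. Let $\Pi_j$ be the orthogonal projection onto piecewise polynomials of degree less than $t$ on $\mathcal I_j$. These functions are differentiated piecewise. With $\omega_t$ the modulus of smoothness, $0<\beta<t$ and $p,q\in[1,\infty]$, put

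$$\|h\|_{B^\beta_{p,q}}=\|h\|_p+\big\|(2^{j\beta}\omega_t(h,2^{-j})_p)_{j\ge0}\big\|_{l_q}.$$

The following facts are classical [17]. They include the inequalities of Markov and Whitney.

**Lemma 1.1.** *Let $I\in\mathcal I_j$ and let $P$ be a polynomial of degree less than $t$.*

*(i) $\|\Pi_jh\|_{L^\infty(I)}\le t^22^j\int_I|h|$ and $\|P'\|_{L^\infty(I)}\le2t^22^j\|P\|_{L^\infty(I)}$.*

*(ii) $\|h-\Pi_jh\|_p\le C_t\,\omega_t(h,2^{-j})_p$.*

*(iii) For $s>0$, $h\in B^{s+m}_{p,q}$ if and only if $h\in W^{m,p}$ and $h^{(m)}\in B^s_{p,q}$.*

## 2. Estimators and main theorem

Fix $s>0$ with $\beta:=s+m<t$, and fix

$$p,q,\tilde p\in[1,\infty],\quad 0<\alpha\le\tfrac12,\quad 2\le\pi\le\infty,\quad\gamma>1,\quad M\ge\max\{3,\mathrm E|N(0,1)|^{2\gamma}\}.$$

Let $\Theta$ be the class of models (1.1) satisfying the following assumptions.

**A1:** $f=\sqrt r$, $r\le M$ and $\|r\|_{B^\beta_{p,q}}\le M$.

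**A2:** $\|g\|_\infty\le M$ and $\omega_1(g,y)_\pi\le My^\alpha$ for all $y>0$.

**A3:** $X$ has a density $p_X$ with $1/M\le p_X\le M$.

**A4:** $\mathrm E|U|^{2\gamma}\le M$.

**A5:** If $\gamma<2$, then $\int_0^1r\ge1/M$.

Nothing is lost by taking $\alpha\le1/2$, because at $\alpha=1/2$ the mean already has no effect on the rate. For fixed $1\le w<\infty$, define

$$\mathcal R(\tilde r)=\sup_\Theta\big(\mathrm E\|\tilde r-r^{(m)}\|_{\tilde p}^w\big)^{1/w}.$$

The symbols $\lesssim$, $\gtrsim$ and $\sim$ denote comparison up to constants that are uniform in $n$ and over $\Theta$. We take $n$ large, and $|A|$ is the Lebesgue measure of a set $A$. The two sources of error are described by

$$(n_0,\theta_0,\nu_0)=\Big(n,\frac12,0\Big),\qquad(n_1,\theta_1,\nu_1)=\Big(n^2,\frac{2\alpha}{4\alpha+1},\frac{2}{\pi(4\alpha+1)}\Big).$$

**Pairs.** Let $S=2\lceil w\rceil+2$. Take disjoint subsamples $\mathcal X_0,\dots,\mathcal X_{S-1}$ whose sizes are independent Poisson variables with mean $\bar n=n/(2S)$. If the sizes total more than $n$, output zero. By Jensen's inequality, averaging the final estimator over this randomization does not increase its risk.

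For dyadic $\delta\le1/n$, a *$\delta$-pair* is a dyadic cell $D$ of length $\delta$ that contains exactly two observations $(X_D,Y_D)$, $(X_D',Y_D')$ of the subsample, ordered by index. Put $Z_D=(Y_D-Y'_D)^2/2$. Until the last step we use only $\mathcal X_0$.

**Local fits.** Let $\chi_y(z)=yz/(y+z)$. Put $\tau=1$ if $\gamma\ge2$, and $\tau=\frac12\big(1+2(8M)^{1/(\gamma-1)}\big)^{-2}$ otherwise. For $0<a\le1$, define

$$\phi_a(y,z)=\begin{cases}y+a-\min\{z,1/a\},&\gamma\ge2,\\ \tau(y_++a)-\chi_{y_++a}(z)+\min\{y,0\},&\gamma<2.\end{cases}$$

This score is 1-Lipschitz in $y$. Let $L\ge4t^2$ be a fixed power of two. Split a dyadic interval $I$ into $L$ equal parts $J$, and for $\delta\le|I|/L$ set

$$S_J(P)=\frac1{n^2\delta|J|}\sum_{\delta\text{-pairs }D\subset J}\phi_a(P(X_D),Z_D).$$

Let $\mathcal P_I$ be the set of polynomials of degree less than $t$ that are bounded by $t^2M/\tau$ on $I$. Let $\hat P_{I,\delta,a}$ be a measurable minimizer of $\max_JS_J(P)$ over $\{P\in\mathcal P_I:\min_JS_J(P)\ge0\}$, or zero if this set is empty.

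**Estimators of prescribed accuracy.** Let $\mathcal U=\{2^l/n:l=0,1,\dots\}$, $2^{j_*}\sim n^{\theta_1/(t+1)}$ and $2^{j^*}\sim n^3$. Let $\kappa$ be a large constant. For $u\in\mathcal U$ and $j_*\le j\le j^*$, put

$$a=a(j,u)=u2^{-jm}/\kappa,\qquad e_i(j,k)=(k2^j/n_i)^{\theta_i}2^{(k-1)\nu_i}.$$

Let $k=k(j,u)$ be the largest element of $\{0,\dots,j+1\}$ such that

$$\kappa e_i(j,k)\le a\qquad(i=0,1),\tag{2.1}$$

and put $V_j(u)=2^{-k}\,\mathbb I_{\{k\le j,\ a\le1\}}$.

If $a>1$ or $k=0$, set $\hat T_{j,u}=0$. Otherwise take the dyadic $\delta$ with

$$\kappa k\le a^2n^2\delta2^{-j}<2\kappa k,\tag{2.2}$$

and set $\hat T_{j,u}=\hat P^{(m)}_{I,\delta,a}$ on each $I\in\mathcal I_j$. The proof of Lemma 4.4 shows that this $\delta$ is allowed.

**Selection.** Put $d_{jl}(u)=|\{|\hat T_{j,u}-\hat T_{l,u}|>2u\}|$. Let $\hat T_u=\hat T_{\hat j,u}$, where $\hat j$ minimizes

$$V_j(u)+\max_{j\le l\le j^*}\big(d_{jl}(u)-V_j(u)-V_l(u)\big)_+.\tag{2.3}$$

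For each $x$, take the least $u'\in\mathcal U$ for which

$$\bigcap_{u\in\mathcal U,\ u\ge u'}[\hat T_u(x)-3u,\ \hat T_u(x)+3u]\tag{2.4}$$

is nonempty, and let $\hat T(x)$ be the point of this set nearest to zero. All the $\hat T_{j,u}$ are bounded by $Cn^{3m}$, so $\hat T$ is well defined and obeys the same bound.

**Scale.** If $\gamma\ge2$, put $\hat\sigma=1$. Otherwise let $\hat\rho$ be the estimator $\hat T$ built with $m=0$, and let $\bar\alpha=\min\{\alpha,1/4\}$. For integers $0\le l\le\log_2n$, let $\delta_l$ be the largest power of two not exceeding $\min\{2^ln^{-2/(4\bar\alpha+1)},1/n\}$. Put $\zeta_0=\chi_1$ and $\zeta_l=\chi_{2^l}-\chi_{2^{l-1}}$.

In each of $\mathcal X_1,\dots,\mathcal X_{S-1}$, average $\zeta_l(Z_D/\hat\rho(X_D))$ over the $\delta_l$-pairs with $\hat\rho(X_D)\ge1/(4M)$, an empty average being zero. Sum these averages over $l$ and truncate the sum to $[0,1]$. Let $\hat\sigma$ be the median of the $S-1$ results. The final estimator is

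$$\hat r_n=\hat\sigma\hat T.$$

**Rates.** For $i=0,1$, put

$$\tilde s=s-\frac1p+\frac1{\tilde p},\qquad\xi_i=\frac{m+\theta_i}{\beta+\theta_i},\qquad\epsilon_i=\frac1{\tilde p}-\frac{\xi_i}p-(1-\xi_i)\nu_i,$$

$$\psi_i=\begin{cases}n_i^{-\theta_is/(\beta+\theta_i)},&\epsilon_i>0\ \text{(dense)},\\ (\ln n/n_i)^{\theta_is/(\beta+\theta_i)}(\ln n)^{\lambda_i},&\epsilon_i=0\ \text{(critical)},\\ (\ln n/n_i)^{\theta_i\tilde s/(\beta-1/p+\theta_i+\nu_i)},&\epsilon_i<0\ \text{(sparse)}.\end{cases}$$

Here $\lambda_i=(1/\tilde p-\xi_i/q)_+$, with two exceptions:

$$\lambda_1=(1-\xi_1)/p\ \text{ if }\nu_1=1/p,\qquad\lambda_1=\xi_1(1/p-1/q)_+\ \text{ if }\epsilon_0=0.$$

When $\epsilon_1=0$, the exceptions overlap only for $p=\tilde p=\infty$, where both give zero. We call the case $\epsilon_0=\epsilon_1=0$, $\tilde p<\infty$ *doubly critical*.

**Main theorem.** *Let $s>(1/p-1/\tilde p)_+$, and assume that either $s+m>1/p$ or $\min\{\epsilon_0,\epsilon_1\}>0$.*

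*(a) For $\kappa$ large enough, depending only on $m,t,\alpha,\pi,\gamma,M,w$,*

$$\mathcal R(\hat r_n)\lesssim\psi_0+\psi_1+n^{-(1-1/\gamma)},\tag{2.5}$$

*except that in the doubly critical case $\psi_1$ is multiplied by $(\ln n)^{1/\tilde p}$. If $\alpha\ge\max\{1/4,1/\pi\}$, the term containing $\psi_1$ can be deleted in all cases. The estimator does not depend on $s,p,q,\tilde p$.*

*(b) In all cases, including the doubly critical one,*

$$\inf_{\tilde r}\mathcal R(\tilde r)\sim\psi_0+\psi_1+n^{-(1-1/\gamma)}.\tag{2.6}$$

*The lower bound holds with the uniform design. Its part $\psi_0+\psi_1$ holds with Gaussian errors, and its part $\psi_0+n^{-(1-1/\gamma)}$ holds with $g=0$.*

**Remark 1.** If $g$ is known, replace $Y_i$ by $\pm(Y_i-g(X_i))$ with independent random signs. This gives (1.1) with zero mean and $f\ge0$, so we may take $\alpha=1/2$ and $\pi=\infty$. The theorem then covers every $(s,p,q,\tilde p)$ allowed in [9], with exact rate $\psi_0+n^{-(1-1/\gamma)}$. For $\tilde p\ge2$, four moments suffice, and the rate is smaller than (1.2) by a positive power of $\ln n$ in every zone. In the dense zone no logarithm remains.

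**Remark 2.** Write $\psi_0+\psi_1$ as $n^{-d}$ times a logarithmic factor, where $0<d<1/2$. By (2.6), this Gaussian rate is attainable over $\Theta$ if and only if $\gamma\ge1/(1-d)$. Under A5, fewer than four moments therefore suffice, even for the supremum norm.

The moment of order $2\tilde p$ assumed in [9] is not always enough. For $m=0$ and $\gamma=\tilde p>1$ with $1-1/\tilde p<d_0$, no estimator satisfies (1.2) uniformly. The proof of Lemma 4.3 in [9] uses a fourth moment.

**Remark 3.** For $m=0$, $p=q=\pi=\infty$ and $\tilde p=\gamma=w=2$, formula (2.6) gives the rate of Shen et al. [3]. They allow gaps in the support of the design, and their lower bound uses such gaps. Ours holds for the uniform design. The theorem also covers derivatives, all the losses above, inhomogeneous means and variances, heavy tails, and adaptation to the variance.

**Remark 4.** The proof shows, without A5, that outside the doubly critical case $\hat T$ estimates $r^{(m)}/\sigma$ at the rate $\psi_0+\psi_1$. Here $\sigma\in[\tau,1]$ is determined by $\tau$ and the law of $U$.

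## 3. Examples

The following values are computed from (2.6); we report no simulations. Each of the five polynomial exponents in the theorem can determine the rate.

**Table 1.** Minimax rates for $m=s=1$.

| $p$ | $\tilde p$ | $(\alpha,\pi)$ | $\gamma$ | Rate | Dominant term |
|---|---|---|---|---|---|
| $\infty$ | $2$ | $(1/2,2)$ | $\ge5/4$ | $n^{-1/5}$ | $\psi_0$, dense |
| $2$ | $\infty$ | $(1/2,2)$ | $2$ | $(\ln n/n)^{1/8}$ | $\psi_0$, sparse |
| $\infty$ | $2$ | $(1/8,\infty)$ | $2$ | $n^{-2/13}$ | $\psi_1$, dense |
| $\infty$ | $\infty$ | $(1/8,2)$ | $2$ | $(\ln n/n^2)^{1/17}$ | $\psi_1$, sparse |
| $\infty$ | $2$ | $(1/2,2)$ | $10/9$ | $n^{-1/10}$ | tails |

A function of bounded variation satisfies $\omega_1(g,y)_2^2\le2\|g\|_\infty\mathrm{TV}(g)\,y$, which is A2 with $(\alpha,\pi)=(1/2,2)$. An unknown mean with bounded supremum and total variation therefore costs nothing in the rate, even if it has jumps.

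## 4. Proof of main theorem

### 4.1. Auxiliary results

For the upper bounds we draw the subsamples from an infinite i.i.d. sequence. This changes the estimator only on an event of probability at most $e^{-cn}$, on which the actual loss is $\|r^{(m)}\|_{\tilde p}\lesssim1$ by Lemma 4.1.

Disjoint intervals now carry independent data. For $\delta\le1/n$, the location $(X_D,X_D')$ of a $\delta$-pair has the subprobability density

$$\tfrac12\bar n^2e^{-\bar n\mathrm P(X\in D)}p_X(x)p_X(x')\sim n^2\quad\text{on }D\times D.\tag{4.1}$$

Let $E_j$ be the function equal to $E_I:=2^j\int_I|r-\Pi_jr|$ on each $I\in\mathcal I_j$. Define the nonincreasing sequence of functions

$$B_j=\sup_{l\ge j}\big\{2^{lm}E_l+|r^{(m)}-(\Pi_lr)^{(m)}|\big\}.$$

**Lemma 4.1.** *We have $\|B_j\|_p\le R_j2^{-js}$, where $\|(R_j)\|_{l_q}\lesssim1$ and $R_{j+1}\sim R_j$. If $p\le\tilde p$, then $\|B_j\|_{\tilde p}\lesssim2^{-j\tilde s}$. Moreover $\|r^{(m)}\|_{\tilde p}\lesssim1$, and $B_j\lesssim1$ if $m=0$.*

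*Proof.* Since $\Pi_{j+1}r-\Pi_jr=\Pi_{j+1}(r-\Pi_jr)$, Lemma 1.1(i) bounds its $m$th derivative by $C2^{jm}E_j$. At a Lebesgue point $x$ of $r^{(m)}$, the Taylor polynomial of degree $m$ has mean error $o(2^{-jm})$ on the interval of $\mathcal I_j$ containing $x$. Hence $(\Pi_jr)^{(m)}(x)\to r^{(m)}(x)$, and $B_j\lesssim\sum_{l\ge j}2^{lm}E_l$ almost everywhere.

Take $R_j=C\sum_l2^{-|l-j|s}2^{l\beta}\|E_l\|_p$. Lemma 1.1(ii) and Young's inequality give the first claim. The second follows from $\|E_l\|_{\tilde p}\le2^{l(1/p-1/\tilde p)}\|E_l\|_p$. The last two follow from $|r^{(m)}|\le B_0+C$ and $\|\Pi_lr\|_\infty\le t^2M$. □

We record two bounds on the bias of a pair. If $x,x'$ lie in one interval of $\mathcal I_j$, Lemma 1.1(i) gives

$$|r(x)-r(x')|\le|r-\Pi_jr|(x)+|r-\Pi_jr|(x')+C2^j|x-x'|.\tag{4.2}$$

Put $G_\delta(x)=\delta^{-1}\int_0^1\mathbb I_{\{|x-x'|\le\delta\}}|g(x)-g(x')|^2dx'$, and let $G_{I,\delta}$ be its average over $I$. By A2 and Minkowski's inequality,

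$$\|G_\delta\|_{\pi/2}\le2M^2\delta^{2\alpha}.\tag{4.3}$$

The constants in the next two lemmas do not depend on $\kappa,s,p,q,\tilde p$.

**Lemma 4.2.** *There is $\sigma\in[\tau,1]$, determined by $\tau$ and the law of $U$, such that $\rho=r/\sigma$ has the following property. Given a pair at $(x,x')$ and $0<a\le1$, there is a function $F$ such that, for all real $y$,*

$$|\mathrm E\phi_a(\rho(x)+y,Z)-F(y)|\le C\Delta,\qquad\Delta=|r(x)-r(x')|+|g(x)-g(x')|^2,$$

*and*

$$c(y+a)\le F(y)\le C(y+a)\ \text{ for }y\ge0,\qquad F(y)\le-ca\ \text{ for }y\le-Ca.$$

*Proof.* If $\gamma\ge2$, take $\sigma=1$ and $F(y)=y+a+\mathrm E(Z-1/a)_+$. The claims follow from $|\mathrm EZ-r(x)|\le\Delta$ and $\mathrm E(Z-1/a)_+\le a\mathrm EZ^2\lesssim a$.

Let $\gamma<2$. Put $Q=(U-U')^2/2$ and $\bar f=(f(x)+f(x'))/2$. Write $Y-Y'=A+A'$, where

$$A=\bar f\,(U-U'),\qquad A'=\tfrac12(f(x)-f(x'))(U+U')+g(x)-g(x').$$

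Both $(f(x)-f(x'))^2$ and $|\bar f^2-r(x)|$ are at most $|r(x)-r(x')|$. Exchanging $U$ and $U'$ maps $(A,A')$ to $(-A,A')$. So $\mathrm EH(A+A')=\mathrm EH(A-A')$ for every bounded even $H\in C^2$, and Taylor's formula gives

$$|\mathrm EH(Y-Y')-\mathrm EH(A)|\le\tfrac12\mathrm E\Big[A'^2\sup_{|v|\le|A|+|A'|}|H''(v)|\Big].\tag{4.4}$$

The second derivative of $v\mapsto\chi_z(v^2/2)$ is bounded uniformly in $z>0$, and $\chi_z$ is 1-Lipschitz. Therefore

$$|\mathrm E\chi_z(Z)-z\Gamma(r(x)/z)|\le C\Delta,\qquad\Gamma(v):=\mathrm E\frac{vQ}{1+vQ}.$$

We have $\mathrm EQ=1$ and $\mathrm EQ^\gamma\le4M$, so $\mathrm E[Q\,\mathbb I_{\{Q\le(8M)^{1/(\gamma-1)}\}}]\ge1/2$. It follows that $\tau\le\Gamma'\le1$ on $[0,2]$. Let $\sigma\in[\tau,1]$ solve $\Gamma(\sigma)=\tau$. Writing $\rho=\rho(x)$ and $z=(\rho+y)_++a$, take

$$F(y)=z\{\Gamma(\sigma)-\Gamma(\sigma\rho/z)\}+\min\{\rho+y,0\}.$$

For $y\ge0$, this lies between $\tau\sigma(y+a)$ and $y+a$. Now let $y\le-3a$. If $\rho+y\le-a$, then $F(y)\le\tau a-a\le-a/2$. Otherwise $\rho>2a$ and $a\le z\le\rho-a$, so

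$$F(y)\le z\{\Gamma(\sigma)-\Gamma(\sigma+\sigma a/z)\}\le-\tau\sigma a.\qquad\square$$

**Lemma 4.3.** *There is a constant $\eta>0$ with the following property. Let $I\in\mathcal I_j$, $0<a\le1$, and let $\delta\le\min\{1/n,2^{-j}/L\}$ be dyadic. There is an event $\mathcal F_I$, determined by the data in $I$, with*

$$\mathrm P(\mathcal F_I)\le C\exp(-ca^2n^2\delta2^{-j}).$$

*If $\max\{E_I,G_{I,\delta},2^j\delta\}\le\eta a$, then $\|\hat P_{I,\delta,a}-\Pi_j\rho\|_{L^\infty(I)}\le Ca$ outside $\mathcal F_I$.*

*Proof.* Let $N=n^2\delta2^{-j}$, and let $\mathcal F_I$ be the event

$$\max_J\sup_{P\in\mathcal P_I}|S_J(P)-\mathrm ES_J(P)|>\eta a.$$

The summands $\phi_a(0,Z_D)$ are bounded by $2/a$. By (4.1), their variances total at most $CN$. Bernstein's inequality therefore gives the required tail bound for $S_J(0)$.

The maps $y\mapsto\phi_a(y,Z_D)-\phi_a(0,Z_D)$ are contractions that vanish at zero. Let $\Xi$ be the supremum over $P$ of the absolute value of their centered, unnormalized sum. Symmetrization and contraction [18, Lemma 6.3 and Theorem 4.12] give, with Rademacher signs $\varepsilon_D$,

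$$\mathrm Ee^{v\Xi}\le\mathrm E\exp\Big(4v\sup_{P\in\mathcal P_I}\Big|\sum_{\text{pairs }D\subset J}\varepsilon_DP(X_D)\Big|\Big).$$

Expand $P$ in monomials rescaled to $I$. The coefficients are uniformly bounded, so for $0\le v\le1$ the right side is at most

$$2t\prod_{D\subset J}\big(1+Cn^2\delta^2(\cosh(Cv)-1)\big)\le2te^{C'v^2N}.$$

Chernoff's bound with $v=c\eta a$ completes the estimate of $\mathrm P(\mathcal F_I)$.

Put $P_0=\Pi_j\rho|_I\in\mathcal P_I$. Let $\mu_J$ be the intensity of the pair locations in $J$, divided by $n^2\delta|J|$. By (4.1), its mass is of order one and its marginal densities are at most $C2^j$. Lemma 4.2, the Lipschitz property of $\phi_a$ and (4.2) show that, outside $\mathcal F_I$,

$$\Big|S_J(P)-\int F_{x,x'}\big((P-P_0)(x)\big)\,d\mu_J(x,x')\Big|\le C\eta a\qquad(P\in\mathcal P_I).$$

For small $\eta$, this gives $0\le S_J(P_0)\le Ca$ for all $J$. By definition of $\hat P=\hat P_{I,\delta,a}$, the same inequalities hold for $S_J(\hat P)$.

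Let $b=\|\hat P-P_0\|_{L^\infty(I)}$. By Lemma 1.1(i) and $L\ge4t^2$, there is a $J$ on which either $\hat P-P_0\ge b/2$ throughout or $\hat P-P_0\le-b/2$ throughout. In the first case $cb-C\eta a\le Ca$. In the second case, $b\ge2Ca$ would give $S_J(\hat P)\le-ca+C\eta a<0$. Thus $b\lesssim a$. □

Put $W_j(u)=|\{B_j>u/\kappa^2\}|$, which is nonincreasing in $j$.

**Lemma 4.4.** *Let $A>0$ and take $\kappa$ large enough. With probability at least $1-n^{-A}$, for all $j_*\le j\le j^*$ and $u\in\mathcal U$,*

$$|\{|\hat T_{j,u}-\rho^{(m)}|>u\}|\le V_j(u)+W_j(u).$$

*Proof.* If $a>1$ and $B_j(x)\le u/\kappa^2$, then $|\rho^{(m)}(x)|\le B_j(x)/\tau+C2^{jm}\le u$. If $a\le1$ and $k=0$, then $V_j(u)=1$. This leaves $O(\ln^2n)$ pairs $(j,u)$, for which $a\le1$ and $k\ge1$.

For these, (2.1) and (2.2) give $\delta\le2/(\kappa n)\le1/n$ and $2^j\delta\le a/\kappa^2$. They also give

$$\delta^{2\alpha}2^{2(k-1)/\pi}\le(2\kappa)^{2\alpha}a^{-4\alpha}e_1(j,k)^{4\alpha+1}\le a/\kappa.$$

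By (4.3) and the inequalities of Jensen and Markov, the intervals $I\in\mathcal I_j$ with $G_{I,\delta}>8M^2a/\kappa$ have total length at most $2^{-k-1}$.

The events $\mathcal F_I$, $I\in\mathcal I_j$, are independent. Each has probability at most $2^{-A'k}$, where $A'\ge3$ is as large as we wish when $\kappa$ is large. Consider the probability that the intervals on which $\mathcal F_I$ occurs have total length above $2^{-k-1}$. If $k\le j/3$, it is at most $\exp(-2^{j/3}/8)$ by Hoeffding's inequality. If $k>j/3$, it is at most $2^{j-A'j/3}$ by a union bound. Since $2^{j_*}$ is a positive power of $n$, these probabilities total at most $n^{-A}$.

Outside these events, the two families of exceptional intervals have total length at most $2^{-k}$. They are therefore empty if $k=j+1$. At any other point with $B_j(x)\le u/\kappa^2$, we have $E_I\le a/\kappa$, so Lemmas 4.3 and 1.1(i) give

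$$|\hat T_{j,u}(x)-\rho^{(m)}(x)|\le C2^{jm}a+B_j(x)/\tau\le u.\qquad\square$$

From now on constants may depend on $\kappa$. Define $V_j^i(u)$ like $V_j(u)$, using only the $i$th constraint in (2.1), and put

$$\Omega_i(u)=\min\Big\{1,\min_{j_*\le j\le j^*}\big(V^i_j(u)+W_j(u)\big)\Big\}.$$

**Lemma 4.5.** *If $\tilde p<\infty$, then $\sum_{u\in\mathcal U}u^{\tilde p}\Omega_i(u)\lesssim\psi_i^{\tilde p}$, with an extra factor $\ln n$ for $i=1$ in the doubly critical case. If $\tilde p=\infty$, then $\Omega_i(u)=0$ for $u\ge C\psi_i$.*

*Proof.* Drop the index $i$ and write $N=n_i$. For $k\ge1$, set

$$h_k=\big[(k/N)^\theta2^{-k(1/p-\nu)}\big]^{1/(\beta+\theta)},\qquad u_k=h_k^s2^{k/p},\qquad j_k=\lfloor\log_2(1/h_k)\rfloor.$$

The $u_k$ increase with bounded ratios, and

$$u_kh_k^m=\Big(\frac k{Nh_k}\Big)^\theta2^{k\nu},\qquad u_k2^{-k/\tilde p}=(k/N)^{\theta(1-\xi)}2^{-k\epsilon}.\tag{4.5}$$

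If $\beta>1/p$, let $K$ be the least $k$ with $2^kh_k\ge2$. Then

$$h_K\sim2^{-K}\sim(\ln n/N)^{\theta/(\beta-1/p+\theta+\nu)},\qquad u_K2^{-K/\tilde p}\sim h_K^{\tilde s}.\tag{4.6}$$

If $\beta\le1/p$, then $m=0$, and we let $K$ be the least $k$ with $u_k\ge1$.

In both cases $K\sim\ln n$, and for $k\le K$ we have $2^kh_k\lesssim1$ and $u_kh_k^m\lesssim1$. Since $\theta+\nu\le1$, it follows that $N^{-1}\lesssim h_k\lesssim(\ln n/N)^{\theta/(t+1)}$. As $N^\theta\ge n^{3\theta_1/2}$, we obtain

$$j_*+c\ln n\le j_k\le j^*-c\ln n\qquad(k\le K).\tag{4.7}$$

For $u\ge Cu_k$, (4.5) gives $V^i_{j_k}(u)\le2^{-k}$, and Lemma 4.1 gives $W_{j_k}(u)\le2^{-k}$. Thus $\Omega(u)\lesssim2^{-k}$.

■ *Large $u$.* Let $u\ge Cu_K$. If $\beta\le1/p$, then $\Omega(u)=0$, because $a>1$ and $B_j$ is bounded. Otherwise $K\ge j_K+1$, so $V^i_{j_K}(u)=0$. If $\tilde p=\infty$, Lemma 4.1 also gives $W_{j_K}(u)=0$, and (4.6) finishes the proof. If $\tilde p<\infty$, then

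$$\sum_{u\ge Cu_K}u^{\tilde p}W_{j_K}(u)\lesssim u_K^{\tilde p}2^{-K}.$$

For $p\le\tilde p$ this follows from the bound on $\|B_{j_K}\|_{\tilde p}$. For $p>\tilde p$ it follows from Markov's inequality in $L^p$ and a geometric sum. Consequently,

$$\sum_uu^{\tilde p}\Omega(u)\lesssim\sum_{k=1}^K(u_k2^{-k/\tilde p})^{\tilde p}.$$

By (4.5) and (4.6), this settles the cases $\epsilon\ne0$, as well as $i=1$ in the doubly critical case. For $\epsilon=0$, it remains to improve the sum over $u_1\le u\le Cu_K$. Put $v_j=2^{jm}(2^j\ln n/N)^\theta$, so that

$$(2^{-js})^\xi v_j^{1-\xi}=(\ln n/N)^{\theta(1-\xi)}.\tag{4.8}$$

■ *The case $\epsilon=0$, $\nu\ne1/p$.* For $j\le j^*$, add $1/\ln n$ to $R_j$; the $l_q$ norm stays bounded. Define $\mu_j$ and $\bar u_j$ by

$$\bar u_j=R_j2^{-js}\mu_j^{-1/p}=v_j\mu_j^{-\nu}.$$

Then $\Omega(u)\lesssim\mu_j$ for $u\ge C\bar u_j$. This is trivial if $\mu_j\ge1/2$. Otherwise use Lemma 4.1, and take $k=\min\{j+1,\lceil\log_2(1/\mu_j)\rceil\}$ in (2.1).

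We have $\bar u_{j+1}\sim\bar u_j$. Up to powers of $\ln n$, the sequence $\bar u_j$ is geometric with ratio different from one, and $\bar u_{j_k}$ equals $u_k$. By (4.7), every $u\in[u_1,Cu_K]$ therefore lies in $[C\bar u_j,C'\bar u_j]$ for some $j\in[j_*,j^*]$. Each $j$ serves only boundedly many $u\in\mathcal U$. Since $1/\tilde p=\xi/p+(1-\xi)\nu$, (4.8) and Hölder's inequality bound the remaining sum by a constant times

$$\sum_j\bar u_j^{\tilde p}\mu_j=\Big(\frac{\ln n}N\Big)^{\theta(1-\xi)\tilde p}\sum_jR_j^{\xi\tilde p}\lesssim\Big(\frac{\ln n}N\Big)^{\theta(1-\xi)\tilde p}(\ln n)^{(1-\xi\tilde p/q)_+}.$$

■ *The case $\epsilon=0$, $\nu=1/p$.* Here $p=\tilde p$. Choose $j$ with $2^{-js}\sim v_j(\ln n)^{1/p}$, which (4.7) permits. Maximality of $k$ in (2.1) gives $V^i_j(u)\lesssim(v_j/u)^p$. There are $O(\ln n)$ values $u\le Cu_K$, so the remaining sum is at most $C(v_j^p\ln n+\|B_j\|_p^p)\lesssim2^{-jsp}$. By (4.8), this is of order $\psi^p$. □

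**Lemma 4.6.** *Let $\gamma<2$. Conditionally on $\mathcal X_0$, if $\|\hat\rho-\rho\|_1$ is below a suitable constant, then*

$$(\mathrm E|\hat\sigma-\sigma|^w)^{1/w}\lesssim\Psi:=\|\hat\rho-\rho\|_1+n^{-\frac\beta{2\beta+1}}+n^{-\frac{4\bar\alpha}{4\bar\alpha+1}}+n^{-(1-1/\gamma)}.$$

*Proof.* By A5 and $r\le\rho\le M/\tau$, we have $|\{\rho\ge1/(2M)\}|\ge\tau/(2M^2)$. Hence $|\{\hat\rho\ge1/(4M)\}|\gtrsim1$.

Fix one subsample. The number of pairs used at stage $l$ has mean of order

$$N_l=n^2\delta_l\sim\min\{2^ln^{8\bar\alpha/(4\bar\alpha+1)},n\}.$$

By Chernoff's bound, all these numbers exceed half their means, except with probability at most $e^{-n^c}$.

Let $T=2^l$ and $\varpi(z)=\min\{1,(1+z)/T\}$. For $l\ge1$, we have $\zeta_l(z)=Tz^2/((T+z)(T+2z))$. Thus, for all $l\ge0$,

$$0\le\zeta_l(z)\le\min\{T,z\varpi(z)\},\qquad|\zeta_l'(z)|+z|\zeta_l''(z)|\lesssim\varpi(z).$$

Put $\Upsilon=1+U^2+U'^2$. By A4, $\mathrm E\varpi(C\Upsilon)\lesssim T^{-1}$ and $\mathrm E[\Upsilon\varpi(C\Upsilon)]\lesssim T^{1-\gamma}$.

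For a pair at $(x,x')$ that is used, $Z/\hat\rho(x)\lesssim\Upsilon$. The first two moments of $\zeta_l(Z/\hat\rho(x))$ are therefore $O(T^{1-\gamma})$ and $O(T^{2-\gamma})$. Let $b_l=\mathrm E\zeta_l(\sigma Q)\lesssim T^{1-\gamma}$. Apply (4.4) to $H(v)=\zeta_l(v^2/(2\hat\rho(x)))$, and then replace $\bar f^2/\hat\rho(x)$ by $\sigma$ using the bound on $\zeta_l'$. This gives

$$|\mathrm E\zeta_l(Z/\hat\rho(x))-b_l|\lesssim T^{-1}|g(x)-g(x')|^2+T^{1-\gamma}\big(|r(x)-r(x')|+|\hat\rho-\rho|(x)\big).$$

On the event above, the $l$th average differs from $b_l$ by at most $CN_l^{-1}|\sum(\zeta_l(Z_D/\hat\rho(X_D))-b_l)|$. We bound the mean of this sum by (4.1)–(4.3), with $2^j\sim n^{1/(2\beta+1)}$ in (4.2). We bound its centered part by either its first or its second moment. The expected error at stage $l$ is then at most a constant times

$$2^{-l}\delta_l^{2\bar\alpha}+2^{l(1-\gamma)}\big(n^{-\frac\beta{2\beta+1}}+\|\hat\rho-\rho\|_1\big)+\min\big\{2^{l(1-\gamma)},\,2^{l(1-\gamma/2)}N_l^{-1/2}\big\}.$$

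Since $2\bar\alpha<1$ and $1<\gamma<2$, these terms sum to $O(\Psi)$. For the last term, when $N_l\sim n$, split the sum at $2^l=n^{1/\gamma}$. By telescoping,

$$0\le\sigma-\sum_lb_l\le\mathrm E[Q\min\{1,2Q/n\}]\lesssim n^{1-\gamma}\le\Psi.$$

So each of the $S-1$ independent estimates has mean absolute error at most $C\Psi$. If their median has error above $Cy\Psi$, then so do at least $\lceil w\rceil+1$ of them. This has probability at most $2^Sy^{-\lceil w\rceil-1}$, and integration in $y$ proves the lemma. □

**Lemma 4.7.** *Let $k_0\ge2$ be an integer, and let $\mathcal K$ be a finite set of integers with $\sum_{k\in\mathcal K}2^{k_0-k}\le1$. For $k\in\mathcal K$, take an integer $j_k\ge k$ and $0<a_k\le n^{-c}$, and put $\delta_k=k_02^{j_k}/(na_k)^2$. Suppose that*

$$\Big\|\Big(2^{j\beta}\big\|(a_k2^{-k/p})_{k:\,j_k=j}\big\|_{l_p}\Big)_j\Big\|_{l_q}\lesssim1,\tag{4.9}$$

$$\Big\|\big(a_k^{1/2}2^{-k/\pi}\min\{1,y/\delta_k\}\big)_{k:\,\delta_k<1/n}\Big\|_{l_\pi}\lesssim y^\alpha\qquad(y>0).\tag{4.10}$$

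*Then $\inf_{\tilde r}\mathcal R(\tilde r)\gtrsim\|(a_k2^{j_km-k/\tilde p})_k\|_{l_{\tilde p}}$. This holds with the uniform design and Gaussian errors, and with $g=0$ if all $\delta_k\ge1/n$.*

*Proof.* For each $k$, place $2^{j_k-k}$ blocks of type $k$ in $[0,1]$, each made of $2^{k_0}$ intervals of length $2^{-j_k}$. The total length is at most one, so all blocks can be disjoint. In each block $b$, choose one interval $I_b$ uniformly and independently. Write $a_b,\delta_b,j_b$ for the parameters of its type.

Take a nonzero $\varphi\in C_c^\infty(0,1)$ with $0\le\varphi\le1$, and let $\varphi_I$ be its rescaling to $I$. Take a Lipschitz $\vartheta$ supported in $[-1,1]$ with $\sum_l\vartheta(\cdot-l)^2=1$. For a small constant $c_0$ and i.i.d. coefficients $z_{b,l}$, set

$$r=2-c_0\sum_ba_b\varphi_{I_b}^2,\qquad g(x)=\sum_{b:\,\delta_b<1/n}\sqrt{c_0a_b}\,\varphi_{I_b}(x)\sum_lz_{b,l}\vartheta(x/\delta_b-l).$$

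■ *Gaussian coefficients.* First let $z_{b,l}\sim N(0,1)$. Given the design, different blocks are independent. Given also $I_b$, the responses in $b$ are centered Gaussian with covariance $2(\mathrm{Id}+A)$, and the eigenvalues of $A$ are at least $-1/2$. Their Kullback–Leibler divergence from $N(0,2\,\mathrm{Id})$ is therefore at most $\|A\|_F^2/2$.

If $\delta_b<1/n$, the diagonal of $A$ vanishes. The other entries are at most $c_0a_b/2$ in absolute value, and they vanish unless both points lie in $I_b$ within distance $2\delta_b$. If $\delta_b\ge1/n$, then $A$ is diagonal and $\mathrm E\|A\|_F^2\le c_0^2a_b^2n2^{-j_b}$. In both cases,

$$\mathrm E\|A\|_F^2\le c_0^2a_b^2n^2\delta_b2^{-j_b}=c_0^2k_0.$$

By Fano's inequality, any guess of $I_b$ is wrong with probability at least $1-(c_0^2k_0+\ln2)/(k_0\ln2)\ge1/4$.

Given $\tilde r$, guess $I_b$ by minimum $L^{\tilde p}(b)$ distance. A wrong guess forces an error $\gtrsim a_b2^{j_b(m-1/\tilde p)}$ on $b$. For $\tilde p<\infty$, weight the blocks by the $\tilde p$th powers of these numbers. The weighted fraction of wrong guesses has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/8$. For $\tilde p=\infty$, use a block with the largest $a_b2^{j_bm}$. In either case, the loss is at least of the claimed order with probability at least $1/8$.

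■ *Bounded coefficients.* Replace the $z_{b,l}$, one at a time, by variables with the $d$-point Gauss–Hermite law. This law is bounded and has the Gaussian moments up to order $2d-1$.

Given the design, the intervals and all other coefficients, the responses are Gaussian with covariance at least $\mathrm{Id}$, and their mean is a fixed vector plus $z_{b,l}v$. Here $|v|^2\le a_bN_{b,l}$, where $N_{b,l}$ counts the points of $I_b$ with $|X_i/\delta_b-l|<1$. The $2d$th derivative in $z_{b,l}$ of the probability of any event is at most $C_d|v|^{2d}$. By Taylor's formula, one replacement costs at most $C_d'\mathrm E(a_bN_{b,l})^d$ in total variation.

Given $I_b$, the count $N_{b,l}$ is binomial with mean at most two, so $\mathrm EN_{b,l}^d\lesssim\mathrm EN_{b,l}$. Also $\sum_{b,l}N_{b,l}\le2n$. The joint law of the intervals and the data thus changes by $O(n^{1-cd})$, which is $o(1)$ for a fixed $d>1/c$.

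■ *Membership in $\Theta$.* We have $1\le r\le2$ and

$$\omega_t(r,y)_p\lesssim c_0\sum_j\big\|(a_k2^{-k/p})_{k:\,j_k=j}\big\|_{l_p}\min\{1,(2^jy)^t\}.$$

By (4.9), $\beta<t$ and Young's inequality, A1 holds for small $c_0$.

If $\delta_k<1/n$, then $2^{j_k}<n$, so $\delta_k<2^{-j_k}$. The part of $g$ of type $k$ is then bounded by $C\sqrt{c_0a_k}$, has Lipschitz constant at most $C\sqrt{c_0a_k}/\delta_k$, and is supported on a set of measure $2^{-k}$. At most two types contribute to any difference $g(x+y)-g(x)$. Hence (4.10) gives A2 for small $c_0$. Conditions A3–A5 are clear. □

### 4.2. Proof of main theorem

**Proof of (a).** Work on the event of Lemma 4.4 with $A=(3m+1)w$. Since $W_j$ is nonincreasing, the criterion (2.3) at $j$ is at most $V_j+2W_j$. Moreover, $d_{j\hat j}$ is at most the sum of the criteria at $j$ and $\hat j$, hence at most $2V_j+4W_j$. Therefore

$$\Omega(u):=|\{|\hat T_u-\rho^{(m)}|>3u\}|\le5\min_j\big(V_j(u)+W_j(u)\big).$$

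We have $V_j=\max\{V_j^0,V_j^1\}$. Each $V^i_j$ is nondecreasing in $j$, because $e_i(j,k)$ increases in both arguments and $a(j,u)$ does not increase in $j$. Evaluating at the smaller of the two minimizers defining $\Omega_0$ and $\Omega_1$ gives $\Omega\le5(\Omega_0+\Omega_1)$.

Fix $x$, and let $u$ be the largest element of $\mathcal U$ with $|\hat T_u(x)-\rho^{(m)}(x)|>3u$. The set (2.4) with $u'=2u$ contains $\rho^{(m)}(x)$, so $|\hat T(x)-\rho^{(m)}(x)|\le12u$. If there is no such $u$, the error is at most $6/n$. Thus, for $\tilde p<\infty$,

$$\|\hat T-\rho^{(m)}\|_{\tilde p}^{\tilde p}\lesssim n^{-\tilde p}+\sum_{u\in\mathcal U}u^{\tilde p}\Omega(u).\tag{4.11}$$

For $\tilde p=\infty$, the error is at most $6/n+12\sup\{u:\Omega(u)>0\}$. Lemma 4.5 now gives

$$\|\hat T-\rho^{(m)}\|_{\tilde p}\lesssim\psi_0+\psi_1,\tag{4.12}$$

with the stated extra factor in the doubly critical case. Off the event, the loss is $O(n^{3m})$, which contributes $O(1/n)$ to the risk. This proves (2.5) for $\gamma\ge2$, where $\rho=r$.

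■ *The case $\gamma<2$.* Apply (4.12) with $(m,s,\tilde p)$ replaced by $(0,\beta,1)$. Both zones are then dense, because $\nu_i<1$. With probability at least $1-n^{-A}$,

$$\|\hat\rho-\rho\|_1\lesssim\sum_in_i^{-\theta_i\beta/(\beta+\theta_i)}.$$

By (4.5) and (4.6), $\psi_i\gtrsim n_i^{-\theta_is/(\beta+\theta_i)}$ in every zone. Also $n^{-4\bar\alpha/(4\bar\alpha+1)}=\max_in_i^{-\theta_i}$. So $\Psi$ in Lemma 4.6 is at most a constant times the right side of (2.5). Since $0\le\hat\sigma\le1$, the claim follows from

$$\|\hat r_n-r^{(m)}\|_{\tilde p}\le\|\hat T-\rho^{(m)}\|_{\tilde p}+|\hat\sigma-\sigma|\,\|\rho^{(m)}\|_{\tilde p}.$$

■ *The case $\alpha\ge\max\{1/4,1/\pi\}$.* If $1\le k\le j+1$ and $e_0(j,k)\le1$, then $2^j\le n$ and

$$e_1^{4\alpha+1}=e_0^{4\alpha}n^{-2\alpha}2^{2(k-1)/\pi}\le e_0^{4\alpha}(2^j/n)^{2\alpha}\le e_0^{4\alpha+1}.$$

Hence $V_j=V_j^0$, for $\hat T$ and for $\hat\rho$. Since also $\bar\alpha=1/4$, every term with index $1$ can be dropped.

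**Proof of (b).** The upper bound follows from (a), except in one case.

■ *The doubly critical upper bound.* The equations $\epsilon_0=\epsilon_1=0$ give

$$\pi/2=p(2\beta+1)=\tilde p(2m+1).\tag{4.13}$$

Let $\ell=(\ln n)^{(1/p-1/q)_+}$, and let $h$ solve $\ell h^\beta=\max_i(\ln n/(n_ih))^{\theta_i}$. Then $\ell h^s=\max\{\psi_0,\psi_1\}$. Put $y=\ell^2h^{2\beta+1}$, and let $\delta$ be the largest power of two not exceeding $\ln n/(n^2y)$. The definition of $h$ gives

$$y\ge\ln n/n,\qquad\delta\le1/n,\qquad\delta^{2\alpha}\le\ell h^\beta.$$

We redefine $\hat T_u$ and keep the rest of the estimator, including $\hat\rho$. Let $j=j(u)$ be the largest integer in $[0,j^*]$ with $a=a(j,u)\ge\kappa(2^jy)^{1/2}$. Set $\hat T_u=0$ if there is no such $j$ or if $a>1$. Otherwise set $\hat T_u=\hat P^{(m)}_{I,\delta,a}$ on each $I\in\mathcal I_j$.

In the last case $a^2n^2\delta2^{-j}\ge\frac12\kappa^2\ln n$ and $2^j\delta\le a/\kappa^2$. So with probability at least $1-n^{-A}$, none of the events $\mathcal F_I$ occurs. As in Lemma 4.4, whenever $j(u)$ exists,

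$$\Omega(u)\le W_{j(u)}(u)+\mathbb I_{\{a\le1\}}|\{G^*>\eta a\}|,$$

where $G^*$ is the dyadic maximal function of $G_\delta$. We insert this bound in (4.11).

The values of $u$ for which $j(u)$ does not exist contribute $O(y^{\tilde p/2})$, and $y^{1/2}\le\ell h^s$. If $j(u)=j<j^*$, then $u\sim2^{j(m+1/2)}y^{1/2}$. By Lemma 4.1 and (4.13), the terms $W_{j(u)}$ contribute at most a constant times

$$y^{(\tilde p-p)/2}\sum_{j<j^*}R_j^p+\|B_{j^*}\|_{\tilde p}^{\tilde p}\lesssim y^{(\tilde p-p)/2}\ell^p=(\ell h^s)^{\tilde p}.$$

Here we used $2^{-j^*}\le y$ and $\tilde s\tilde p=(\tilde p-p)(\beta+1/2-1/p)\ge(\tilde p-p)/2$.

If $a\le1$, then $j(u)<j^*$ and $u\sim y^{-m}a^{2m+1}$. Since $\pi/2>1$, Doob's inequality, (4.3) and (4.13) bound the terms involving $G^*$ by

$$Cy^{-m\tilde p}\|G^*\|_{\pi/2}^{\pi/2}\lesssim\big(y^{-m}(\ell h^\beta)^{2m+1}\big)^{\tilde p}=(\ell h^s)^{\tilde p}.$$

Thus (4.12) holds with no extra factor, and the rest of the proof of (a) applies.

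■ *The lower bounds $\psi_0$ and $\psi_1$.* Fix $i$, drop it from the notation, and write $N=n_i$. In Lemma 4.7, choose $a_k$ and $j_k$ so that

$$a_k=(k_02^{j_k}/N)^\theta(2^k/\Lambda)^\nu,\qquad a_k2^{j_k\beta-k/p}\sim R,$$

with $R$ and $\Lambda$ specified below. Then

$$a_k2^{j_km-k/\tilde p}\sim R^\xi\Lambda^{-\nu(1-\xi)}(k_0/N)^{\theta(1-\xi)}2^{-k\epsilon}.\tag{4.14}$$

For $i=0$, we get $\delta_k=1/n$, so $g=0$ and (4.10) is void. For $i=1$, we get $a_k^{1/2}2^{-k/\pi}=\Lambda^{-1/\pi}\delta_k^\alpha$.

First take $\mathcal K=\{k_0\}$ and $R=\Lambda=1$, so that (4.9) and (4.10) hold. If $\epsilon>0$, take $k_0=2$. If $\epsilon\le0$, then $\beta>1/p$, and we take $k_0=j_{k_0}=K$ from (4.6). In both cases $a_{k_0}\le n^{-c}$. By (4.14), this gives the bound $\psi$, unless $\epsilon=0$ and $\lambda>0$.

In that remaining case $\tilde p<\infty$. Take $k_0=\lfloor c_1\ln n\rfloor$ and $\mathcal K=\{k_0+1,\dots,2k_0\}$, with $c_1>0$ so small that $j_k\ge k$ and $a_k\le n^{-c}$. If $\nu\ne1/p$, each value of $j_k$ occurs boundedly often, and we take $R=(\ln n)^{-1/q}$. If $\nu=1/p$, we take all $j_k$ equal and $R=(\ln n)^{-1/p}$. Either choice gives (4.9).

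If $i=1$ and $\epsilon_0=0$, take $\Lambda=\ln n$. Then (4.10) follows from $\delta_k^\alpha\min\{1,y/\delta_k\}\le y^\alpha$. In all other cases take $\Lambda=1$. For $i=1$ and $\epsilon_0\ne0$, consider the identity

$$a_k2^{j_km-k/\tilde p}=(a_k2^{j_k\beta-k/p})^{\xi_0}(a_k2^{-j_k/2})^{1-\xi_0}2^{-k\epsilon_0}.$$

The orders of the left side and of the first factor do not depend on $k$. So $\delta_k$ is comparable to a geometric sequence with ratio different from one. Since $0<\alpha<1$, we get $\sum_k\delta_k^\alpha\min\{1,y/\delta_k\}\lesssim y^\alpha$, which implies (4.10).

Lemma 4.7 and (4.14) now give the lower bound

$$(\ln n)^{1/\tilde p}R^\xi\Lambda^{-\nu(1-\xi)}(\ln n/N)^{\theta(1-\xi)},$$

which equals $\psi$ in each case.

■ *The lower bound $n^{-(1-1/\gamma)}$.* Take the uniform design, $g=0$ and $r_0(x)=1+x^m$. Let $U_0$ be a random sign. Let $\tilde U$ equal $U_0$ with probability $1-1/(2n)$, and $n^{1/(2\gamma)}U_0$ otherwise, the choice being independent of $U_0$. Then

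$$\varrho:=\mathrm E\tilde U^2=1+\frac{n^{1/\gamma}-1}{2n}\in[1,3/2],\qquad\mathrm E|\tilde U|^{2\gamma}\le3/2.$$

The models $(r_0,U_0)$ and $(\varrho r_0,\tilde U/\sqrt\varrho)$ both belong to $\Theta$. Their samples can be coupled to agree with probability at least $1/2$. Their targets are at distance $(\varrho-1)\|r_0^{(m)}\|_{\tilde p}\gtrsim n^{-(1-1/\gamma)}$. The triangle inequality gives the bound and completes the proof. □

## 5. Conclusions

Under A1–A5 and the smoothness conditions of the main theorem, the minimax $L^{\tilde p}$ risk for $r^{(m)}$ has the exact order $\psi_0+\psi_1+n^{-(1-1/\gamma)}$. This sharpens the upper bound of [9] to a two-sided result with unknown mean and design, and it identifies the number of moments needed for the Gaussian rate.

Some restrictions remain. The estimator uses the constants $\alpha,\pi,\gamma,M$ and an upper bound $t$ on the smoothness. Its adaptation to $(s,p,q)$ may lose a logarithmic factor in the doubly critical case. We have not treated means of integrability $\pi<2$, and we have not decided whether A5 can be removed.
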